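# Geodesic Transfers of a Tethered Quadrotor Are Exponentially Slow at Low Torque and Low Tension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies how fast a symmetric quadrotor, held on a sphere by a taut cable, can move between two hover positions in different vertical planes through the anchor. The normalized torque bound $\varepsilon$ tends to zero. For sufficiently small hover tension, the minimum time over all controllers is determined up to an additive constant: it is the larger of the attitude slew time and $\lambda^{-1}\ln(1/\varepsilon)$, with $\lambda$ explicit. Following the geodesic takes time at least of order $\varepsilon^{-1/4}$, which is exponentially longer when the hover tension is $O(\varepsilon)$. The fast transfers modulate the thrust to swing the vehicle repeatedly over the anchor. If only $k\le\ln(1/\varepsilon)$ overshoots are allowed, the minimum time is of the order of $(k+1)\varepsilon^{-1/(k+4)}$ plus the slew time.

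## I. Introduction

A cable to the ground can power an unmanned aerial vehicle (UAV) during long missions. When taut, it also confines the vehicle to a sphere. Nguyen, Nicotra and Garone [1] steer such a quadrotor along the geodesics of this sphere with a cascade controller. Their stability result requires a large attitude gain, and a reference governor slows the motion along the geodesic to enforce the constraints. Other stabilizing and tracking controllers are given in [2–4].

This note asks how much time can be gained over the geodesic approach when the attitude cannot be made fast. We add to the model of [1] a small normalized torque bound $\varepsilon$. This describes a vehicle with severely limited angular acceleration, rather than a typical agile quadrotor. The inertia is axisymmetric, the vehicle stays above the ground, and the two hover positions lie in different vertical planes through the anchor. Let $\sigma$ be the normalized hover tension, bounded away from the thrust margin. Let $t_a\asymp\sqrt{\sigma/\varepsilon}$ be the time needed to slew between the two hover attitudes. We obtain the following minimum times.

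| Transfers allowed | Minimum time as $\varepsilon\to0$ |
|---|---|
| Along the geodesic | $\asymp\varepsilon^{-1/4}+t_a$ |
| At most $k\le\ln(1/\varepsilon)$ overshoots | $\asymp(k+1)\varepsilon^{-1/(k+4)}+t_a$ |
| All, for $\sigma$ below a fixed positive threshold | $\max\{\lambda^{-1}\ln(1/\varepsilon),\,t_a\}+O(1)$ |

The gain comes from parametric resonance. Seen from above, the vehicle is a planar oscillator whose stiffness is the cable tension. One periodic thrust schedule damps the motion in the plane of departure and amplifies the motion in the plane of arrival. The torque only has to seed the second motion and remove the remainder of the first.

Time-optimal maneuvers of free quadrotors are computed in [5]. Optimal parametric excitation of a single oscillator is well studied [6, 7], and logarithmic minimum times appear in [8, 9]. In [9], extra swings are shown to shorten rest-to-rest transfers of a planar pendulum. Combined additive and parametric control is treated in [10]. The growth rate $\lambda$ is not new: it is an instance of the exponents computed in [11], and we certify it by an extremal function in the sense of Barabanov [12]. In the spatial problem studied here, modulation of a vertical thrust cannot change the plane of oscillation. The main task is to bound how fast a weak torque can do so. We know of no earlier bounds of this kind for a tethered UAV.

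## II. Problem Statement

Choose units in which the mass $m$, the gravity $g$ and the cable length $L$ equal one. With a massless, inextensible cable, the model of [1] reads

$$
\ddot p=Tb-\hat z-Np,\qquad \|p\|=1,\qquad b=R\hat z,\qquad \dot R=R\omega^\wedge,\qquad J\dot\omega=-\omega^\wedge J\omega+\tau. \tag{1}
$$

Here $p$ is the position, $R$ the attitude, $\omega$ the angular velocity, $N$ the cable tension, and $\omega^\wedge v=\omega\times v$. The thrust $T$ and the torque $\tau$ are measurable inputs. We assume $J=\mathrm{diag}(J_1,J_1,J_3)$. Differentiating $\|p\|^2=1$ twice gives

$$
N=T_c+\|\dot p\|^2,\qquad T_c:=\langle Tb-\hat z,p\rangle. \tag{2}
$$

Split $p=(x,h)$ and $Tb=(f,F)$ into horizontal and vertical parts. Then

$$
\ddot x=-Nx+f. \tag{3}
$$

A motion is *admissible* if

$$
0\le T\le1+a,\qquad \|\tau\|\le J_1\varepsilon,\qquad h\ge0,\qquad T_c\ge T_{c,min}. \tag{4}
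$$

In physical units, $a=T_{max}/(mg)-1>0$ and $\varepsilon=\tau_{max}L/(J_1g)$.

Fix two points $p_i=(x_i,h_i)$, $i=0,1$, of the sphere, with $h_i>0$ and with $x_0,x_1$ linearly independent. Let $n_i$ be a horizontal unit vector orthogonal to $x_i$. Fix $\bar\sigma<a$, and let $0\le T_{c,min}\le\sigma\le\bar\sigma$. The vehicle *hovers* at $p_i$ if

$$
p=p_i,\qquad \dot p=\omega=0,\qquad b=b_i:=\frac{\hat z+\sigma p_i}{\|\hat z+\sigma p_i\|}.
$$

These are the equilibria of [1] with pulling term $T_p=\sigma$. The yaw is free.

A *transfer* is an admissible motion on $[0,t_f]$ from hover at $p_0$ to hover at $p_1$. The objective is to estimate the infimum $t^*$ of $t_f$, and to compare it with the infimum $t_{geo}$ over transfers that remain on the great circle through $p_0$ and $p_1$. Our lower bounds use only $N\ge0$ from the cable constraint, and our constructions satisfy $T_c\ge\sigma$. The results therefore hold whether this constraint is imposed on $T_c$, as in [1], or on $N$.

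Throughout, $\varepsilon$ is sufficiently small. The threshold on $\varepsilon$, the positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $a,\bar\sigma,p_0,p_1$. Let $\zeta$ be the angle between $b_0$ and $b_1$. Since $\langle b_0,n_0\rangle=0$ and $|\langle b_1,n_0\rangle|\ge c\sigma$, we have $\zeta\asymp\sigma$. Define

$$
t_a:=2\sqrt{\zeta/\varepsilon},\qquad \Lambda:=\lambda^{-1}\ln(1/\varepsilon),\qquad \lambda:=\mu\sqrt a,
$$

where $\mu\approx0.2436$ is the unique positive root of

$$
\tfrac12\ln(1+\mu^{-2})=1+\mu\left(\tfrac\pi2+\arctan\mu\right). \tag{5}
$$

Reversing time, and the sign of $\omega$, preserves admissibility. Thus every statement about the start of a transfer has a counterpart about its end.

## III. Minimum Transfer Time

We first describe the limits imposed by the torque and their effect on geodesic motion. We then allow the vehicle to leave the geodesic.

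### A. Geodesic Motion

**Lemma 1.** *An admissible motion that starts from hover at $p_0$ satisfies*

$$
|\langle f(t),n_0\rangle|\le C\varepsilon t^2,\qquad \|f(t)\|\le C(\sigma+\varepsilon t^2). \tag{6}
$$

*Every transfer satisfies $t_f\ge t_a$ and $\|f\|\le C\varepsilon t_f^2$. Conversely, let $b(t)$ be a curve of unit vectors such that $\dot b$ is Lipschitz and vanishes at both ends, and $\|b\times\ddot b\|\le\varepsilon$. Then $b$ is generated by an admissible torque, with $\omega=0$ at both ends.*

**Proof.** We have $\|\dot b\|=\|(\omega_x,\omega_y)\|$. The gyroscopic term in the equation for $(\omega_x,\omega_y)$ is a multiple of $(\omega_y,-\omega_x)$, so this norm changes at rate at most $\varepsilon$. Hence $\|b(t)-b_0\|\le\varepsilon t^2/2$, which gives (6). For a transfer, $\|\dot b\|\le\varepsilon\min\{t,t_f-t\}$, so $\zeta\le\varepsilon t_f^2/4$. This gives $t_f\ge t_a$ and $\sigma\le C\varepsilon t_f^2$.

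For the converse, solve $\dot R=(b\times\dot b)^\wedge R$ with $R(0)\hat z=b(0)$. Then $R\hat z=b$ and $\omega_z=0$, and the required torque is $\tau=J_1R^T(b\times\ddot b)$. $\square$

To construct transfers we prescribe the position and the tension, as in the model inversion of [3, 4]. Let $\|x\|<1$, let $\dot x$ be Lipschitz, and let $N$ be bounded. Set $h=\sqrt{1-\|x\|^2}$. By (2) and (3), the required thrust vector is given by

$$
f=\ddot x+Nx,\qquad Fh+\langle f,x\rangle=h+N-\|\dot p\|^2. \tag{7}
$$

Call $w=f/F$ the *tilt*. A prescribed tilt $w$ is obtained if

$$
\ddot x+Nx=\mathcal F(x,\dot x,N,w)\,w,\qquad \mathcal F:=\frac{h+N-\|\dot p\|^2}{h+\langle w,x\rangle}>0. \tag{8}
$$

In that case $F=\mathcal F$, $T=\mathcal F\sqrt{1+\|w\|^2}$ and $b=(w,1)/\sqrt{1+\|w\|^2}$. The hover tilts are $w_i=\sigma x_i/(1+\sigma h_i)$.

For example, $x=x_0\cos\nu t$ with $N=\nu^2$ gives $f=0$ and

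$$
\|\dot p\|^2=\frac{\nu^2\|x_0\|^2\sin^2\nu t}{1-\|x_0\|^2\cos^2\nu t}\le\nu^2\|x_0\|^2,\qquad T_c\ge\nu^2h_0^2,\qquad 1\le T\le1+\frac{\nu^2}{h_0}. \tag{9}
$$

The next lemma shows that the azimuth $\phi$ changes slowly unless the vehicle comes close to the vertical of the anchor.

**Lemma 2.** *If an admissible motion starts from hover at $p_0$ and satisfies $\|x\|\ge\rho>0$ on $[0,t]$, then*

$$
|\phi(t)-\phi(0)|\le C\rho^{-2}(\sigma t^2+\varepsilon t^4). \tag{10}
$$

*Moreover, $t_{geo}\asymp\varepsilon^{-1/4}+t_a$, and this order is attained on the shorter arc from $p_0$ to $p_1$.*

**Proof.** The angular momentum $\ell=\det(x,\dot x)$ satisfies $\ell(0)=0$ and $|\dot\ell|\le\|f\|$. Since $\dot\phi=\ell/\|x\|^2$, (10) follows from (6). The great circle through $p_0,p_1$ misses the vertical axis, and a transfer has $\sigma\le C\varepsilon t_f^2$. Thus (10) gives $t_{geo}\ge c\varepsilon^{-1/4}$, while Lemma 1 gives $t_{geo}\ge t_a$.

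For the upper bound, let $\gamma$ be a smooth parameterization of the shorter arc on $[0,1]$, constant near both ends. Set $p(t)=\gamma(t/t_f)$ and $T_c=\sigma$. Then

$$
Tb=\hat z+\sigma\gamma+t_f^{-2}\left(\gamma''+\|\gamma'\|^2\gamma\right).
$$

For large $t_f$, this gives $1/2\le T\le1+a$ and $\|\ddot b\|\le Ct_f^{-2}(\sigma+t_f^{-2})$. By Lemma 1, a sufficiently large multiple of $\varepsilon^{-1/4}+t_a$ is an admissible duration. $\square$

Estimate (10) does not require exact arrival. It applies to any admissible closed-loop response that stays in a fixed, sufficiently thin tube around the geodesic, whatever the gains and the governor. If $\sigma\le\sqrt\varepsilon$, such a response needs time $c\varepsilon^{-1/4}$ to cover even half of the azimuth.

### B. Presence of Thrust Modulation

#### 1. Horizontal Dynamics

The stiffness in (3) includes the term $\|\dot p\|^2$. The following lemma uses the ground constraint to bound it. Put $r^2:=\|x\|^2+\|\dot x\|^2$.

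**Lemma 3.** *There is $c>0$ such that every transfer with $\varepsilon t_f^3\le c$ satisfies $r\le C$, $0\le N\le C$ and $N\le a+Cr^2$.*

**Proof.** By Lemma 1, $c$ can be chosen so that $|\ell|\le1$. Let $M=p\times\dot p$ and $A=2+a$. Then $\dot p=M\times p$, $\|M\|=\|\dot p\|$, $\|\dot M\|\le A$, and the vertical component of $M$ is $\ell$.

Suppose that the maximal speed $V$, attained at $t_*$, exceeds $2\pi\sqrt A$. Since $M(t_f)=0$, we have $t_f-t_*\ge V/A\ge2\pi/V$. Let $\tilde p$ solve $\dot{\tilde p}=M(t_*)\times\tilde p$ with $\tilde p(t_*)=p(t_*)$. On $[t_*,t_*+2\pi/V]$,

$$
\|p-\tilde p\|\le\int_{t_*}^t\|M(s)-M(t_*)\|\,ds\le2\pi^2A/V^2<1/2.
$$

In this interval $\tilde p$ describes a full great circle, whose lowest height is $-\sqrt{1-\ell(t_*)^2/V^2}<-1/2$. This contradicts $h\ge0$. Hence $V$, $r$ and $N$ are bounded.

Finally, $T_c\le1+a-h\le a+\|x\|^2$. Also, $\|\dot p\|^2\le2\|\dot x\|^2$ if $\|x\|^2\le1/2$, and $\|\dot p\|^2\le2V^2\|x\|^2$ otherwise. $\square$

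The next lemma identifies $\lambda$ as the largest growth rate of $\ddot y=-qy$ with $q\in[0,a]$. It is a special case of known theory [11, 12], proved here for completeness. Put

$$
s_0:=(\pi/2+\arctan\mu)/\sqrt a,\qquad P:=1/\lambda+s_0.
$$

**Lemma 4.** *There is a Lipschitz function $W(y,v)$, positively homogeneous of degree one, positive and $C^1$ away from the origin, such that*

$$
vW_y-qyW_v\le\lambda W\qquad\text{for all }q\in[0,a]. \tag{11}
$$

*Moreover, $q=0$ for time $1/\lambda$, followed by $q=a$ for time $s_0$, takes $(y,\dot y)=(0,1)$ to $(0,-e^{\lambda P})$.*

**Proof.** For $y\ge0$, let $\theta\in[0,\pi]$ be the polar angle of $(-v,\sqrt a\,y)$, and set

$$
W=ve^{\lambda y/v}\quad\text{if }v\ge\lambda y,\qquad W=\sqrt{v^2+ay^2}\,e^{-\mu\theta}\quad\text{if }v\le\lambda y.
$$

The two formulas agree on $v=\lambda y$ by (5), and $W(0,v)=|v|$. Extend $W$ evenly. Let $q_*=0$ where $y(v-\lambda y)>0$, and $q_*=a$ elsewhere. Differentiation gives

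$$
\nabla\ln W=\frac{(q_*y+\lambda v,\;v-\lambda y)}{v^2+q_*y^2},
$$

which is continuous across $y=0$ and $v=\lambda y$. Therefore

$$
\frac{vW_y-qyW_v}{W}-\lambda=\frac{(q_*-q)\,y\,(v-\lambda y)}{v^2+q_*y^2}\le0.
$$

The stated control reaches $v=\lambda y$ at time $1/\lambda$. Then $\theta$ decreases at rate $\sqrt a$ and vanishes at time $P$. Along this path $q=q_*$, so equality holds in (11). $\square$

#### 2. Optimality Properties

The first proposition is a lower bound for all controllers.

**Proposition 1.** *Every transfer satisfies $t_f\ge\Lambda-C$.*

**Proof.** See Appendix A.

The second shows that the optimal resonance and the optimal slew can be carried out simultaneously.

**Proposition 2.** *There is $\sigma_0>0$, independent of $\varepsilon$, such that for $\sigma\le\sigma_0$ there is a transfer with $T_c\ge\sigma$ and $t_f\le\max\{\Lambda,t_a\}+C$.*

**Proof.** See Appendix B.

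Together they determine the minimum time.

**Theorem 1.** *Under the assumptions of Section II, as $\varepsilon\to0$ and uniformly in $0\le T_{c,min}\le\sigma\le\sigma_0$,*

$$
t^*=\max\left\{\frac{\ln(1/\varepsilon)}{\mu\sqrt a},\;2\sqrt{\frac\zeta\varepsilon}\right\}+O(1).
$$

*In particular, if $\sigma\le\varepsilon$, then $t_{geo}\asymp\varepsilon^{-1/4}\asymp e^{\lambda t^*/4}$.*

**Proof.** Lemma 1 and Proposition 1 give the lower bound, and Proposition 2 gives the upper bound. If $\sigma\le\varepsilon$, then $t_a\le C$, and Lemma 2 gives the last claim. $\square$

The cable is essential to this speed. A free quadrotor obeys $\ddot x=f$, so from level hover it moves horizontally by at most $C\varepsilon t^4$ in time $t$.

## IV. Overshoot Constraints

The transfers of Proposition 2 cross the vertical plane of the target many times. We now determine the cost of limiting these crossings. A transfer has *at most $k$ overshoots* if $[0,t_f]$ can be divided into at most $k+1$ intervals, on each of which $\langle x,n_1\rangle$ is nonnegative or nonpositive. Let $t_k^*$ be the infimum of the durations of such transfers.

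**Theorem 2.** *Under the assumptions of Section II, uniformly in $\sigma\le\bar\sigma$ and in the integers $0\le k\le\ln(1/\varepsilon)$,*

$$
t_k^*\asymp(k+1)\,\varepsilon^{-1/(k+4)}+t_a.
$$

**Proof.** The upper bound is constructed in Appendix C. For the lower bound, Lemma 1 gives $t_f\ge t_a$. We may assume that Lemma 3 applies, since otherwise

$$
t_f\ge c\varepsilon^{-1/3}\ge c(1+\ln(1/\varepsilon))\varepsilon^{-1/4}\ge c(k+1)\varepsilon^{-1/(k+4)}.
$$

Put $y(s)=\langle x(t_f-s),n_1\rangle$. Then $y(0)=\dot y(0)=0$, $|y(t_f)|\ge c$, and

$$
|\ddot y+Ny|\le B:=C\varepsilon t_f^2,\qquad 0\le N\le C.
$$

Divide $[0,t_f]$ into intervals of constant sign with lengths $d_0,\dots,d_k$, such that $y$ vanishes at each left endpoint. If necessary, add intervals of length zero at $s=0$. On interval $j$, let $m_j$ be the maximum of $|y|$, and let $v_j$ be the value of $|\dot y|$ at the left endpoint. Set $V_j=v_j+B(1+t_f)$.

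If $y\ge0$ on the interval, then $\ddot y\le B$ there, and so $m_j\le d_jV_j$. The case $y\le0$ is symmetric. For $j<k$ and $d_j>0$, Rolle's theorem gives a zero of $\dot y$ in the interval. After the last such zero $y$ is monotone, so integrating $\ddot y\dot y$ yields

$$
v_{j+1}^2\le2m_j(Cm_j+B).
$$

For the added intervals, $v_{j+1}=0$. In all cases $V_{j+1}\le C(1+d_j)V_j$.

Put $\Theta=1+t_f/(k+1)$. The inequality of arithmetic and geometric means gives $\prod_j(1+d_j)\le\Theta^{k+1}$, and $1+t_f\le2^k\Theta$. Since $V_0=B(1+t_f)$,

$$
c\le m_k\le C^{k+1}\varepsilon(1+t_f)^3\,\Theta^{k+1}\le\varepsilon\,(C\Theta)^{k+4}.
$$

Thus $\Theta\ge c_1\varepsilon^{-1/(k+4)}$, with $c_1>0$ independent of $k$. If the right-hand side is at least $2$, the claim follows. Otherwise, $(k+1)\varepsilon^{-1/(k+4)}\le C\Lambda$, and the claim follows from Proposition 1. $\square$

The geodesic is therefore optimal, up to a constant factor, among transfers without overshoot. Taking $k=\lfloor\ln(1/\varepsilon)\rfloor$ and using Lemma 1 and Proposition 1 gives $t^*\asymp\Lambda+t_a$ for all $\sigma\le\bar\sigma$. Consequently, as $\varepsilon\to0$,

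$$
t_{geo}/t^*\to\infty\quad\text{if and only if}\quad\sigma/\sqrt\varepsilon\to0.
$$

Logarithmic time does not require a nearly slack cable during the motion. For this $k$ and $\sigma\le\varepsilon$, the transfer of Appendix C keeps $T_c$ above a positive constant independent of $\varepsilon$.

## V. Conclusions

This note determines how much time can be gained over geodesic motion of a tethered quadrotor with weak torque. The gain is at most a constant factor if overshoot is forbidden, or if the hover tension is at least of order $\sqrt\varepsilon$. It is exponential if overshoot is allowed and the hover tension is $O(\varepsilon)$. For hover tensions below a fixed threshold, the minimum time is found up to an additive constant. Above that threshold, only its order is obtained. The lower bounds apply to every feedback law. The constructions are open-loop and use instantaneous thrust changes, and their robust tracking is not addressed.

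## References

[1] Nguyen, T. W., Nicotra, M. M., and Garone, E., "Technical Note for 'A Geodesic Approach for the Control of Tethered Quadrotors'," arXiv:1902.08878, 2019.

[2] Nicotra, M. M., Naldi, R., and Garone, E., "Nonlinear Control of a Tethered UAV: The Taut Cable Case," *Automatica*, Vol. 78, 2017.

[3] Lee, T., "Geometric Controls for a Tethered Quadrotor UAV," arXiv:1509.02570, 2015.

[4] Tognon, M., and Franchi, A., "Dynamics, Control, and Estimation for Aerial Robots Tethered by Cables or Bars," *IEEE Transactions on Robotics*, Vol. 33, 2017.

[5] Hehn, M., Ritz, R., and D'Andrea, R., "Performance Benchmarking of Quadrotor Systems Using Time-Optimal Control," *Autonomous Robots*, Vol. 33, 2012.

[6] Piccoli, B., "Time-Optimal Control Problem for the Swing and the Ski," arXiv:funct-an/9411004, 1994.

[7] Andresen, B., Hoffmann, K. H., Nulton, J., Tsirlin, A., and Salamon, P., "Optimal Control of the Parametric Oscillator," *European Journal of Physics*, Vol. 32, 2011.

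[8] Stefanatos, D., "Exponential Bound in the Quest for Absolute Zero," *Physical Review E*, Vol. 96, 2017.

[9] Ternovski, V., Kamzolkin, D., and Ilyutko, V., "Rest-to-Rest Control of a Variable-Length Pendulum: Switching Counts and Minimum Time," arXiv:2612.42738.

[10] Hegerfeldt, G. C., "Time-Optimal Transport of a Harmonic Oscillator: Analytic Solution," arXiv:2301.01112, 2023.

[11] Agrachev, A. A., and Motta, M., "Lyapunov Exponents of Linear Switched Systems," *Regular and Chaotic Dynamics*, Vol. 30, 2025.

[12] Barabanov, N. E., "An Absolute Characteristic Exponent of a Class of Linear Nonstationary Systems of Differential Equations," *Siberian Mathematical Journal*, Vol. 29, 1988.

[13] Coppel, W. A., *Dichotomies in Stability Theory*, Lecture Notes in Mathematics 629, Springer, 1978.

## Appendix A. Proof of Proposition 1

We may assume $t_f\le\Lambda$. Then Lemma 3 applies, and $\|f\|\le C\varepsilon\Lambda^2$. Let $(y_1,y_2)$ and $(f_1,f_2)$ be the coordinates of $x$ and $f$ in the basis $(x_0/\|x_0\|,n_0)$.

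**Step 1: the amplitude decays at rate at most $\lambda$.** Put $U=W(y_1,-\dot y_1)+W(y_2,-\dot y_2)$, so that $U\asymp r$. Apply (11) in reversed time with $q=\min\{N,a\}$. Since $N-q\le Cr^2$ and $W$ is Lipschitz, there is a constant $C_1$ such that, almost everywhere,

$$
-\dot U\le\lambda U(1+C_1U^2)+C\|f\|.
$$

The function $\tilde U=U(1+C_1U^2)^{-1/2}$ therefore satisfies $-\dot{\tilde U}\le\lambda\tilde U+C\|f\|$. Because $r$ is bounded, $\tilde U\asymp r$. Gronwall's inequality gives

$$
r(s)\le Ce^{\lambda(t-s)}\left(r(t)+\varepsilon\Lambda^2\right),\qquad s\le t.
$$

For $t\le t_f/2$ we have $e^{-\lambda t}\ge\sqrt\varepsilon$, whereas $\varepsilon\Lambda^2=o(\sqrt\varepsilon)$. Taking first $s=0$, and then a general $s$, we obtain

$$
r(t)\ge ce^{-\lambda t},\qquad r(s)\le Ce^{\lambda(t-s)}r(t),\qquad 0\le s\le t\le t_f/2. \tag{12}
$$

**Step 2: the plane of oscillation turns slowly.** Define the complex numbers $Z_j=y_j+\mathrm i\dot y_j$. Let $[0,t_1]$ be the largest initial subinterval of $[0,t_f/2]$ on which $|Z_2|\le|Z_1|$. There $|Z_1|\ge r/\sqrt2>0$. Put

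$$
\kappa=Z_2/Z_1,\qquad \hat f=f_2-\kappa f_1,\qquad \ell=y_1\dot y_2-y_2\dot y_1.
$$

Then $\kappa(0)=\ell(0)=0$, and (3) gives

$$
\dot\kappa=\frac{(1-N)\,\ell}{Z_1^2}+\frac{\mathrm i\hat f}{Z_1},\qquad \dot\ell=\operatorname{Re}(\hat fZ_1).
$$

Suppose that $|\hat f(s)|\le\Gamma(1+s^2)$ on $[0,t_1]$. By (12),

$$
|\ell(t)|\le C\Gamma r(t)e^{\lambda t}\int_0^t(1+s^2)e^{-\lambda s}ds\le C\Gamma r(t)e^{\lambda t}.
$$

Hence $|\dot\kappa|\le C\Gamma e^{\lambda t}/r(t)\le C\Gamma e^{2\lambda t}$, and

$$
|\kappa(t)|\le C\Gamma e^{2\lambda t}\qquad\text{on }[0,t_1]. \tag{13}
$$

We use (13) twice. Since $|\kappa|\le1$, it holds with $\Gamma=C\varepsilon\Lambda^2$. For $s\le\Lambda/4$ this gives $|\kappa f_1|\le C\varepsilon^{3/2}\Lambda^4\le\varepsilon$. For $s\ge\Lambda/4$ we have directly $|\kappa f_1|\le C\varepsilon\Lambda^2\le C\varepsilon s^2$. By (6), $|f_2|\le C\varepsilon s^2$. Thus (13) also holds with $\Gamma=C\varepsilon$, and

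$$
|\kappa|\le C\varepsilon e^{\lambda t_f}\qquad\text{on }[0,t_1].
$$

**Step 3: comparison at the midpoint.** Suppose that $\varepsilon e^{\lambda t_f}$ is below a sufficiently small constant. Then $|\kappa|<1$ on $[0,t_1]$, so $t_1=t_f/2$. At time $t_f/2$,

$$
|\langle x,n_0\rangle|+|\langle\dot x,n_0\rangle|\le C\varepsilon e^{\lambda t_f}r.
$$

By time reversal, the same holds with $n_1$ in place of $n_0$. Since $n_0,n_1$ are linearly independent, $r\le C\varepsilon e^{\lambda t_f}r$ at that time. This is a contradiction, because $r>0$ by (12). Hence $\varepsilon e^{\lambda t_f}\ge c$, that is, $t_f\ge\Lambda-C$. $\square$

## Appendix B. Proof of Proposition 2

We build a nearly optimal stiffness schedule with an exponential dichotomy, and then meet the boundary conditions by a contraction argument of standard type [13].

Put $\delta_*=2(\sigma+\varepsilon)$. The parameters are fixed in this order: a small $\nu\in(0,1]$, a large $K\ge1$, and a small upper bound for $\delta_*$. Constants denoted $C_0$ are independent of $\nu$. Other constants may depend on $\nu$. None depends on $K$, $\sigma$, $\varepsilon$, or the integer $n$ below. Write $|y|_1=|y|+|\dot y|$.

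**Step 1: one cell.** For small $\delta\ge0$, a *cell* consists of stiffness $\delta$ for time $1/(2\lambda)$, then $a-\delta$ for a time $s$, then $\delta$ for time $1/(2\lambda)$. By Lemma 4, the cell with $\delta=0$ and $s=s_0$ has the eigenvector $(1,2\lambda)$, with eigenvalue $-e^{\lambda P}$.

The direction of the image of this vector has nonzero derivative with respect to $s$. The implicit function theorem therefore gives a smooth $s(\delta)$ for which $(1,2\lambda)$ remains an eigenvector. Denote the eigenvalue by $-e^{E(\delta)}$ and the duration by $P(\delta)$. Then

$$
E(\delta)=\lambda P(\delta)+O(\delta),\qquad E(\delta)\ge\max\{1,\lambda P(\delta)/2\},
$$

where we used $\lambda P>1$. The cell is symmetric in time, so $(1,-2\lambda)$ is also an eigenvector, with eigenvalue $-e^{-E(\delta)}$.

**Step 2: the schedule.** The stiffness $q(t)$ starts with an *opening* in two parts. First, $q=\nu^2$ for time $\pi/(2\nu)$, which takes $(1,0)$ to $(0,-\nu)$. Then $q=a/2$ until this state first becomes parallel to $(1,-2\lambda)$. The opening is followed by $n$ cells with parameters

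$$
\delta_j=\delta_*+\nu\left(e^{-j}+e^{-(n+1-j)}\right),\qquad j=1,\dots,n,
$$

and then by the opening in reverse. The total duration is $t_f=nP(\delta_*)+O(1)$, and $q(t_f-t)=q(t)$. Choose the least $n\ge1$ such that $t_f\ge\max\{\Lambda,t_a\}+2K$. Then

$$
t_f\le\max\{\Lambda,t_a\}+2K+C. \tag{14}
$$

Let $\alpha_0$ solve $\ddot\alpha=-q\alpha$ from $(1,0)$, and set $\alpha_1(t)=\alpha_0(t_f-t)$. At cell boundaries, their states are parallel to $(1,-2\lambda)$ and $(1,2\lambda)$, respectively. Hence the Wronskian

$$
D=\alpha_0\dot\alpha_1-\dot\alpha_0\alpha_1=-\dot\alpha_0(t_f)
$$

is nonzero. Every time lies within a bounded distance of a cell boundary, so $|\alpha_0|_1|\alpha_1|_1\le C|D|$ throughout. Together with the contraction in each cell, this gives

$$
|\alpha_0|_1(t)\le Ce^{-\lambda t/2},\qquad |\alpha_0|_1(t)\,|\alpha_1|_1(s)\le C|D|e^{-\lambda(t-s)/2}\quad(s\le t). \tag{15}
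$$

In particular, $|\alpha_1|_1\le C|D|$ on the opening, and $|\alpha_0|_1\le C|D|$ on the reversed opening.

Summing the $E(\delta_j)$ gives $|D|\le C\exp(-\lambda t_f(1-C\delta_*))$, where we may assume $C\delta_*\le1/2$. Either $t_a\ge2\Lambda$, or else $\sigma\le C\varepsilon\Lambda^2$ and hence $\delta_*\Lambda\le C$. In both cases,

$$
|D|\le C\varepsilon e^{-\lambda K}. \tag{16}
$$

The nominal position is $\bar x=\alpha_0x_0+\alpha_1x_1$. On the opening it equals $\alpha_0x_0+O(\varepsilon)$ in the $C^1$ norm, and $|\alpha_0|_1\le C_0\nu$ on its second part. The reversed opening is analogous. Since $E\ge1$, in cell $j$ we have

$$
\|\bar x\|+\|\dot{\bar x}\|\le C_0(\delta_j-\delta_*)\le C_0\nu. \tag{17}
$$

Thus $\|\bar x\|$ stays below $1$ by a fixed margin.

The nominal thrust axis equals $b_0$ until time $K$. It then moves along the shorter arc to $b_1$ in time $t_a$, with angular acceleration $\varepsilon$ followed by $-\varepsilon$, and remains at $b_1$. Its tilt $\bar w$ satisfies

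$$
\|\bar w\|\le C\sigma,\qquad |\langle\bar w,n_0\rangle|\le C\varepsilon(t-K)_+^2,\qquad |\langle\bar w,n_1\rangle|\le C\varepsilon(t_f-K-t)_+^2. \tag{18}
$$

**Step 3: exact boundary conditions.** Fix a smooth nonzero $\chi_0\ge0$ supported in $(0,1)$, and let $\chi_1(t)=\chi_0(t_f-t)$. We seek

$$
x=\bar x+\xi,\qquad N=q+\sum_{i=0}^1u_i\chi_i,\qquad w=\bar w+\sum_{i=0}^1\eta_i\chi_in_i,
$$

with unknown $X=(\xi,u_0,\eta_0,u_1,\eta_1)\in C^1([0,t_f];\mathbb R^2)\times\mathbb R^4$. Equation (8) becomes

$$
\ddot\xi+q\xi=G,\qquad G:=\mathcal F(x,\dot x,N,w)\,w-\sum_iu_i\chi_ix.
$$

By variation of constants, this equation holds, with $(x,\dot x)$ going from $(x_0,0)$ to $(x_1,0)$, provided that

$$
\xi(t)=-\frac1D\left[\alpha_0(t)\int_0^t\alpha_1G\,ds+\alpha_1(t)\int_t^{t_f}\alpha_0G\,ds\right], \tag{19}
$$

$$
\int_0^{t_f}\alpha_0G\,ds=Dx_1,\qquad \int_0^{t_f}\alpha_1G\,ds=Dx_0. \tag{20}
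$$

Put $\bar F=\mathcal F(\bar x,\dot{\bar x},q,0)$ and write

$$
G=\sum_i\chi_i\left(\eta_i\bar Fn_i-u_i\alpha_ix_i\right)+H(X),
$$

$$
H(X)=\mathcal F\bar w+\sum_i\chi_i\left[\eta_i(\mathcal F-\bar F)n_i-u_i(\xi+\alpha_{1-i}x_{1-i})\right].
$$

The function $\mathcal F$ has bounded derivatives near the nominal motion. Hence $\|H(0)\|_\infty\le C\sigma$, and $H$ has Lipschitz constant $C(\delta_*+\varrho)$ on a small ball $\|X\|\le\varrho$.

Regard $H$ for the moment as a given bounded function. Then (20) is a linear system for the two pairs $(u_i,\eta_i)$. Its diagonal blocks have bounded inverses, because $n_i\perp x_i$ and, by (9), $\alpha_i,\bar F\ge1/2$ on the support of $\chi_i$. Its off-diagonal blocks are $O(|D|)$. By (15), the system (19)–(20) therefore has a unique solution $X=S(H)$. The map $S$ is affine, has Lipschitz constant $C$, and satisfies $\|S(0)\|\le C|D|$.

For small $\delta_*$, the map $X\mapsto S(H(X))$ is thus a contraction of a ball of radius $C\delta_*$. Its fixed point solves (8) with the required boundary conditions, and $\|X\|\le C\delta_*$.

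**Step 4: the torque.** The tilt corrections need a better bound than $C\delta_*$. The $n_0$-component of the first equation in (20) reads

$$
\eta_0\int\alpha_0\chi_0\mathcal F\,ds=-\int\alpha_0\mathcal F\langle\bar w,n_0\rangle\,ds+u_0\int\alpha_0\chi_0\langle x,n_0\rangle\,ds+O(|D|).
$$

The integral on the left is at least $c$. By (15) and (18), the first integral on the right is $O(\varepsilon e^{-\lambda K/2})$. On $[0,1]$, the function $y=\langle x,n_0\rangle$ solves $\ddot y+Ny=\eta_0\chi_0\mathcal F$ with zero initial data, so $|y|\le C|\eta_0|$. Using (16), we get

$$
|\eta_0|\le C\varepsilon e^{-\lambda K/2}+C\delta_*|\eta_0|.
$$

Hence $|\eta_0|\le C\varepsilon e^{-\lambda K/2}$. The same argument in reversed time bounds $\eta_1$. Fix $K$ so large that $\|\ddot b\|\le\varepsilon$ on $[0,1]$ and on $[t_f-1,t_f]$. Elsewhere $w=\bar w$, so $\|b\times\ddot b\|\le\varepsilon$. Lemma 1 supplies an admissible torque.

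**Step 5: thrust and tension.** On the first part of the opening, (9) gives

$$
T_c\ge\nu^2h_0^2-C\delta_*,\qquad \mathcal F\ge1-C\delta_*,\qquad T\le1+\nu^2/h_0+C\delta_*.
$$

Thus $T_c\ge\sigma$ and $0<T\le1+a$ when $\nu$, and then $\delta_*$, are small. The last part of the schedule is analogous.

Everywhere else, $N=q$, and $r$ and $w$ are small. From (2) and (8), $\mathcal F>0$ and

$$
T_c\ge q-C_0r^2,\qquad |T-1-q|\le C_0(r^2+\|w\|^2).
$$

This settles the two parts with $q=a/2$. In cell $j$, (17) and the bound on $X$ give, for small $\nu$ and then small $\delta_*$,

$$
C_0(r^2+\|w\|^2)\le C_0\nu(\delta_j-\delta_*)+C\delta_*^2\le\delta_j-\delta_*/2.
$$

Since $\delta_j\le q\le a-\delta_j$ there, we obtain $T_c\ge\delta_*/2\ge\sigma$ and $T\le1+a$. The motion is a transfer, and (14) bounds its duration. $\square$

## Appendix C. Proof of the Upper Bound in Theorem 2

The shorter arc consists of nonnegative combinations of $p_0$ and $p_1$, so the transfer of Lemma 2 has no overshoot. This settles $k=0$. For $k\ge1$, put

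$$
\Omega=\sqrt{a/2},\qquad \nu=c_0\Omega\,\varepsilon^{1/(k+4)},\qquad \nu_0=\min\{\nu,\;c_0\sqrt{\varepsilon/\sigma}\},
$$

with $\nu_0=\nu$ if $\sigma=0$. The small constant $c_0$ is chosen below, independently of $k$, $\sigma$ and $\varepsilon$.

If $\sigma>c_0\nu_0^2$, then $\sigma\ge c\sqrt\varepsilon$. In this case $\varepsilon^{-1/4}\le Ct_a$, and Lemma 2 again suffices. Assume from now on that $\sigma\le c_0\nu_0^2$. In Steps 1 and 2, $C$ is independent of $c_0$.

**Step 1: the middle of the transfer.** A quarter period with constant $N$ maps $(y,\dot y)$ to $(\dot y/\sqrt N,-\sqrt N\,y)$. Let $N(t)$ consist of $2k+1$ quarter periods, with frequencies

$$
\nu_0,\ \Omega,\ \nu,\ \Omega,\ \dots,\ \nu,\ \Omega,\ \nu_0.
$$

Let $\alpha_0$ solve $\ddot\alpha=-N\alpha$ from $(1,0)$, and set $\alpha_1(t)=\alpha_0(t_f-t)$. After the $j$th quarter of frequency $\Omega$, the state of $\alpha_0$ is $(\pm(\nu_0/\Omega)(\nu/\Omega)^{j-1},0)$. Hence $\alpha_0$ changes sign exactly $k$ times. On the first quarter,

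$$
\alpha_1=\pm d\sin\nu_0t,\qquad d=(\nu_0/\Omega)(\nu/\Omega)^{k-1}\le(\nu/\Omega)^k\le c_0.
$$

Between the first and last quarters, set $x=\alpha_0x_0+\alpha_1x_1$. There $|\alpha_i|\le c_0$, $|\dot\alpha_i|\le c_0\sqrt N$ and $f=0$. For small $c_0$, it follows that

$$
T_c\ge N/2\ge\sigma,\qquad b=\hat z,\qquad T=1+T_c/h\le1+a.
$$

**Step 2: the two ends.** Fix a smooth $\chi:[0,\pi/2]\to[0,1]$ that equals $0$ near $0$ and $1$ near $\pi/2$. Put $f_*=\mathcal F(x_0,0,\nu_0^2,w_0)\,w_0$. This is a nonnegative multiple of $x_0$, of norm at most $C\sigma$. On the first quarter, with $\theta=\nu_0t$, set

$$
x=x_0\cos\theta+\chi(\theta)\,\alpha_1x_1+(1-\chi(\theta))\frac{\theta^2}{2\nu_0^2}f_*.
$$

Near $\theta=\pi/2$ this agrees with the formula of Step 1. Near $t=0$ it is even in $t$, with $x(0)=x_0$ and $f(0)=f_*$. Thus $\dot x(0)=0$, $b(0)=b_0$ and $\dot b(0)=0$.

As functions of $\theta$, the last two terms have $C^4$ norm at most $C(d+\sigma/\nu_0^2)\le Cc_0$. By (7), the $C^2$ norms of $f$ and $F-1$ with respect to $\theta$ are at most $C(\nu_0^2d+\sigma)$ and $C\nu_0^2$, respectively. Using also (9),

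$$
\|\ddot b\|\le C\nu_0^2(\nu_0^2d+\sigma)\le Cc_0^2\varepsilon,\qquad |T-1|\le Cc_0^2,\qquad T_c\ge\nu_0^2(h_0^2-Cc_0).
$$

For small $c_0$, the last bound is at least $c_0\nu_0^2\ge\sigma$, and all the constraints hold by Lemma 1. The last quarter is defined in the same way in reversed time, with the indices $0$ and $1$ exchanged.

**Step 3: overshoots and duration.** Throughout the transfer, $\langle x,n_1\rangle/\langle x_0,n_1\rangle$ is zero or has the sign of $\alpha_0$. There are thus at most $k$ overshoots. With $c_0$ now fixed,

$$
t_f=\frac\pi{\nu_0}+\frac{(k-1)\pi}{2\nu}+\frac{k\pi}{2\Omega}\le C\left((k+1)\,\varepsilon^{-1/(k+4)}+t_a\right).\qquad\square
$$
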